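# Truthful Budget-Feasible Crowdsensing in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing platform wants a recruitment auction that is truthful, respects a budget, and runs in parallel. Published budget-feasible mechanisms for submodular values choose their winners one after another, and we show that the selection rule of IncentMe is P-hard. We then give randomized mechanisms for every monotone submodular value that compute all winners and payments in $O(\log n)$ rounds of value queries, for $n$ participants and fixed $\varepsilon$. In large markets, where no affordable participant is worth more than a small fraction of the optimum, they achieve the optimal ratio $1-1/e-\varepsilon$. For this ratio, either the budget holds in expectation, or truthfulness and individual rationality do. If all three must hold for every outcome of the coins, we obtain $1/2-\varepsilon$ in large markets and a constant in arbitrary markets. To our knowledge, the best published large-market ratio in polynomial time, even sequentially, is $0.387$.

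**Index Terms**—Crowdsensing, Auction, Budget Feasibility, Submodular Maximization, Parallel Algorithms.

## 1 INTRODUCTION

Mobile crowdsensing platforms buy measurements from people whose costs are private and whose movements are uncertain. In the IncentMe framework, Restuccia *et al.* [1] model recruitment as a budgeted reverse auction. The value of a group is the expected weight of the tasks that it covers, which is a monotone submodular function. Since the number of bidders is large, they ask that the auction be not only truthful and budget-feasible but also *parallelizable*.

**Motivations.** Their mechanism, TVM, has a stated ratio of about $0.21$ in large markets. Its parallel version spreads each greedy step over many jobs, but the steps still follow one another. Hiring ten thousand drivers takes ten thousand steps, however many processors there are.

When costs are public, this bottleneck can be removed: logarithmically many rounds suffice for near-optimal submodular maximization [2], [3]. We ask whether the same exponential speedup is available when costs are private, and how much value it sacrifices.

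**Challenges.** There are three obstacles.

- Parallel algorithms typically choose a batch size by inspecting the remaining candidates. A bid can then change the run before its owner is selected, which breaks the usual proof of truthfulness.
- Incentives alone cost a factor $1-1/e$, even for additive values [4]. Computation alone costs the same factor [5]. An optimal mechanism must avoid paying twice.
- Prices must be scaled to use up the budget. The second mechanism of [1], HVM, searches for this scale using all the bids. Each bidder can then influence her own price, so the truthfulness proof of TVM does not carry over.

**Novel Contributions.** Our results are as follows.

- We prove that computing the winners of TVM is P-hard (Theorem 2). Hence TVM has no efficient polylogarithmic-time implementation unless P = NC.
- We give truthful mechanisms with $O(\log n)$ rounds and large-market ratio $1-1/e-\varepsilon$ for all monotone submodular values (Theorem 1). One version meets the budget in expectation. The other never exceeds the budget, and is truthful and individually rational in expectation. Unlimited sequential computation cannot give a better ratio (Theorem 4).
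- With truthfulness, individual rationality and the budget all holding surely, we obtain the large-market ratio $1/2-\varepsilon$ in $O(\log n)$ rounds. We also obtain a constant ratio in arbitrary markets, where the number of rounds is optimal up to a factor $O(\log\log n)$. We do not reach $1-1/e$ under these strictest requirements.

**Paper Organization.** Section 2 gives the model. Section 3 builds and analyzes the mechanisms. Section 4 compares them with impossibility results and earlier guarantees. Section 5 discusses related work, and Section 6 closes with open questions.

## 2 SYSTEM MODEL

A platform with budget $B>0$ faces a set $Q$ of $n\ge2$ participants. Participant $i$ has a private cost $c_i\ge0$ and submits a bid $b_i\ge 0$. Her utility is her payment, minus $c_i$ if she is hired. The platform has a public, monotone, submodular value $f:2^Q\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We write

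$$f(i\mid S)=f(S\cup\{i\})-f(S),\qquad c(S)=\sum_{i\in S}c_i,\qquad \beta=1-1/e,$$

and $\mathrm{OPT}=\max\{f(S):c(S)\le B\}$.

In [1], a task $\tau$ is a sector at a timestep and has value $V_\tau$. Participant $i$ is there with probability $p_i^\tau$, so

$$f(S)=\sum_\tau V_\tau\Big(1-\prod_{i\in S}(1-p_i^\tau)\Big).\tag{1}$$

### 2.1 Definitions

**Definition 1.** *(Incentives).* A mechanism is *universally truthful* if, for every outcome of its coins and all bids of the others, bidding $c_i$ maximizes the utility of $i$ and makes it nonnegative. It is *truthful in expectation* if this holds for her expected utility. Both terms thus include individual rationality.

**Definition 2.** *(Budget).* A mechanism is *budget-feasible* if its total payment never exceeds $B$. It is *budget-feasible in expectation* if its expected total payment is at most $B$ on every bid profile.

**Definition 3.** *(Large market).* An instance is *$\theta$-large* if $f(\{i\})\le\theta\cdot\mathrm{OPT}$ for every $i$ with $c_i\le B$.

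**Definition 4.** *(Rounds)* [2]. A *round* is a batch of queries to $f$ that depend on the answers from earlier batches only.

A mechanism has *ratio* $\alpha$ if, under truthful bids, its winners have expected value at least $\alpha\cdot\mathrm{OPT}$. All expectations are over the mechanism's coins, and no prior on costs is assumed. We use exact real arithmetic.

## 3 MECHANISM DESIGN

This section proves our main result.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are $\theta=\varepsilon^{O(1)}$ and three randomized mechanisms with the following guarantees for all monotone submodular $f$.*

| | Incentives | Budget | Ratio on $\theta$-large instances |
|---|---|---|---|
| (a) | universally truthful | feasible in expectation | $1-1/e-\varepsilon$ |
| (b) | truthful in expectation | feasible | $1-1/e-\varepsilon$ |
| (c) | universally truthful | feasible | $1/2-\varepsilon$ |

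*The incentive and budget guarantees hold on every instance. Each mechanism computes its winners and payments in $\mathrm{poly}(1/\varepsilon)\log n$ rounds with $\mathrm{poly}(n,1/\varepsilon)$ queries.*

We first show why TVM cannot be used. We then develop a truthful way to hire many participants at once. On top of it we build an auction for a given exchange rate $\lambda$ between value and money. Finally, we choose $\lambda$ from the bids without losing truthfulness.

### 3.1 Greedy Selection Is Inherently Sequential

TVM repeatedly takes the unexamined bidder $i$ with the largest $f(i\mid S)/b_i$. It adds her to $S$ if the bids still sum to at most $B$ and $b_i\le\frac B2 f(i\mid S)/f(S\cup\{i\})$.

**Theorem 2.** *Deciding whether a given participant wins TVM is P-hard, even for objective (1) with all bids equal to 1.*

*Proof.* We reduce from the lexicographically first maximal independent set problem, which is P-complete [6]. Take a graph on vertices $1,\dots,k$, and make each vertex a participant.

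Each edge is a task of value 1, covered surely by its endpoints. Vertex $v$ also covers a private task of value $k-\deg v+(k-v)/(4k)$. One more participant covers a private task of value $W=4k^3$. Each task has its own timestep, during which everybody else is in a worthless sector. Let $B=2W/(k-\frac12)$, which exceeds the sum of all bids.

The extra participant is selected first. From then on, the test for $v$ reads $f(v\mid S)\ge(k-\frac12)f(S\cup\{v\})/W$. Since $W\le f(S\cup\{v\})\le W+2k^2$, the right side lies in $[k-\frac12,k)$.

A vertex with no selected neighbor has marginal value $k+(k-v)/(4k)$ and passes. Any other vertex has marginal value below $k-\frac34$ and fails. So TVM always adds the smallest vertex with no selected neighbor, and adds no other vertex. □

### 3.2 Hiring in Parallel

Fix an integer $L\ge6$ and put $\delta=1/L$. Let

$$R=L+\lceil\log_{1+\delta}(n/\delta)\rceil,\qquad q_k=(1+\delta)^{k-R}\quad(1\le k\le R).$$

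Then $q_k\le\delta/n$ for $k\le L$, and $q_R=1$. This schedule ignores the bids. Schedules of this kind were used for parallel set cover in [7].

> **Algorithm 1** (Stage)
>
> **Input:** the current set $S$, and a nondecreasing price function $\pi_i$ for each participant.
>
> For $k=1,\dots,R$:
> 1. Quote the price $\pi_i(f(i\mid S))$ to each $i\notin S$. Let $A_k$ be the set of those whose bid is at most their price.
> 2. *Invite* each participant independently with probability $q_k$.
> 3. For each invited $i\in A_k$, record $d_i=f(i\mid S)$. Then add all of them to $S$.

A *staged auction* runs a sequence of stages from $S=\emptyset$. Its price functions may depend on coins and on earlier values of $S$, but not otherwise on the bids.

It may also have a *cap*. In that case we list the entrants by round and then by index, and stop right after their recorded marginals sum to at least the cap.

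The *ghost run* of $i$ uses the same coins and bids but never admits $i$. A winner $i$ is paid $p_i$, the largest price quoted to her at an invitation that occurs before her ghost run stops. Losers are paid nothing.

**Lemma 1.** *A staged auction is universally truthful. Adding a cap keeps a prefix of the winners and raises no payment.*

*Proof.* Fix the coins and the other bids. The real run agrees with the ghost run of $i$ until she joins. So she wins exactly when she has such an invitation and $b_i\le p_i$. As $p_i$ does not depend on $b_i$, she faces a take-it-or-leave-it price. A cap only cuts the real and ghost runs short. □

Participants who join together may overlap. The next lemma shows that the overlap is small.

**Lemma 2.** *In an uncapped stage, let $D$ be the sum of the recorded marginals and $\Delta$ the increase in $f(S)$. Then $\mathbb E\Delta\ge(1-2\delta)\,\mathbb ED$.*

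*Proof.* Let $S_k$ be the set before round $k$, and let $X_k$ be the entrants of that round. Let $D_k$ and $\Delta_k$ be its contributions to $D$ and $\Delta$. Then $\mathbb ED_k=q_k\,\mathbb E\sum_{i\in A_k}f(i\mid S_k)$.

By submodularity and the independence of invitations,

$$\mathbb E\Delta_k\ \ge\ \mathbb E\sum_{i\in X_k}f\big(i\mid S_k\cup(X_k-i)\big)\ =\ q_k\,\mathbb E\sum_{i\in A_k}f\big(i\mid S_k\cup(X_k-i)\big).$$

We bound the right side in two ways.

- For $k\le L$, the set $X_k-i$ is empty with conditional probability at least $1-\delta$. Hence $\mathbb E\Delta_k\ge(1-\delta)\mathbb ED_k$.
- Prices only fall during a stage, so $A_{k+1}\subseteq A_k\setminus X_k$. Hence, for $k<R$, $\mathbb E\Delta_k\ge(q_k/q_{k+1})\mathbb ED_{k+1}\ge(1-\delta)\mathbb ED_{k+1}$.

Fix $\ell\le L$. Use the first bound for $k<\ell$ and the second for $\ell\le k<R$. This gives $\mathbb E\Delta\ge(1-\delta)(\mathbb ED-\mathbb ED_\ell)$. Averaging over $\ell$ gives $\mathbb E\Delta\ge(1-\delta)^2\,\mathbb ED$. □

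The simplest staged auction is $\mathrm{Flat}(\lambda)$. It has one stage, with $\pi_i(x)=\lambda x$, and pays each winner $\lambda d_i$.

**Lemma 3.** *Suppose $f\le v$ everywhere, and run $\mathrm{Flat}(\lambda)$ with cap $\tau$ on truthful bids. There is a random variable $X\ge0$ with $\mathbb EX\le3\delta v$ such that, for every $O\subseteq Q$, the winners have value at least*

$$\min\{\tau,\ f(O)-c(O)/\lambda\}-X.$$

*Proof.* Let $S$ and $D$ refer to the uncapped run, and put $X=D-f(S)$. Lemma 2 gives $\mathbb ED\le\frac32v$ and $\mathbb EX\le2\delta\,\mathbb ED$.

Each $d_i$ is at least the marginal value of $i$ given the earlier entrants. So every prefix has value at least its recorded marginals minus $X$. This settles the case in which the cap is reached.

Otherwise, since $q_R=1$, every loser has $c_i>\lambda f(i\mid S)$. Thus $f(O)\le f(S)+c(O)/\lambda$. □

### 3.3 The Ascending Auction

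Define

$$\pi(z,g,a)=\int_0^z\min\{g,\ ae^{1-s}\}\,ds\qquad(0\le z\le1).$$

Let $J=\lceil L\ln L\rceil$, and let $m_j=\lambda e^{j\delta-1}$ for $-J\le j\le L$. Thus $m_{-J}\le\delta m_0$, $m_0=\lambda/e$ and $m_L=\lambda$. From now on, $S_j$ denotes the set at the end of stage $j$.

> **Algorithm 2** $\mathrm{Ascend}(\lambda)$
> 1. Draw independent uniform numbers $z_i\in[0,1]$.
> 2. For $j=-J,\dots,0$, run a stage with $\pi_i(x)=z_im_jx$.
> 3. Set $a_i=e^\delta\max_{j\le0}m_jf(i\mid S_j)$.
> 4. For $j=1,\dots,L$, run a stage with $\pi_i(x)=\pi(z_i,m_jx,a_i)$.

No price exceeds $\lambda$ times the current marginal value, and marginal values only fall. Hence every winner has $p_i\le\lambda d_i$.

**Example.** The only driver on a country road keeps a constant marginal value $x$. Her final price is about $\lambda x(1-e^{-z_i})$, which is the optimal random price for additive values [4]. It stays below roughly $\beta\lambda x$.

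Now take a downtown driver whose marginal value falls like $1/m_j$ as her competitors are hired. Her final price is $z_i\lambda$ times her final marginal value, so it ranges up to the full rate $\lambda$. One formula treats both drivers correctly, without knowing in advance which is which.

### 3.4 Proof of Theoretical Properties

We start with an inequality about the price function alone. Fix $a>0$, $0<\Gamma\le ea$ and $c\ge0$. For $0\le g\le\Gamma$ and uniform $z$, put

$$\zeta(g)=\Pr\nolimits_z[\pi(z,g,a)<c],\qquad r(g)=g\,\zeta(g).$$

When $\pi(z,\Gamma,a)\ge c$, let $g^*(z)$ be the least $g\ge\min\{a,\Gamma\}$ with $\pi(z,g,a)\ge c$. Define

$$G=\int_{\zeta(\Gamma)}^1\big(g^*(z)-\pi(z,\Gamma,a)\big)\,dz,\qquad \rho=\int_0^1r\big(\min\{\Gamma,ae^s\}\big)\,ds.$$

In the application, $G$ is the platform's net gain from a participant, and $\rho$ bounds the value missed while she is not hired.

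**Lemma 4.** *The function $r$ is nondecreasing, and $G\ge\max\{0,\rho-c\}$.*

*Proof.* If $a>\Gamma$, replacing $a$ by $\Gamma$ changes none of these quantities. So assume $a\le\Gamma$, and rescale so that $a=1/e$. Then $\Gamma=e^{-t}$ for some $t\in[0,1]$. Dropping $a$ from the notation,

$$\pi(z,g)=\int_0^z\min\{g,e^{-s}\}\,ds,\qquad\rho=\int_0^1r(\min\{\Gamma,e^{-s}\})\,ds.$$

*Monotonicity.* Substituting $u=gz$ shows that, for $g>0$, $r(g)$ is the length of

$$\Big\{u\in[0,g]:\ \int_0^u\min\{1,e^{-v/g}/g\}\,dv<c\Big\}.$$

For $g\ge v$, the quantity $e^{-v/g}/g$ decreases in $g$. So this set grows with $g$.

*The inequality.* Put $z_0=\zeta(\Gamma)$. If $z_0=1$, then $G=0$ and $\rho=\pi(1,\Gamma)\le c$, and we are done.

Otherwise $c=\pi(z_0,\Gamma)$. Splitting the integral for $\rho$ at $s=t$ gives

$$\rho=t\Gamma z_0+\int_{1/e}^\Gamma\zeta(g)\,dg.$$

For $1/e\le g\le\Gamma$, the set of $z\ge z_0$ with $g^*(z)>g$ has length $\zeta(g)-z_0$. Hence

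$$\int_{z_0}^1g^*(z)\,dz=\frac{1-z_0}e+\int_{1/e}^\Gamma(\zeta(g)-z_0)\,dg=\frac1e-\Gamma(1+t)z_0+\rho.$$

Therefore $G+c-\rho=h(z_0)$, where

$$h(z)=\pi(z,\Gamma)+\frac1e-\Gamma(1+t)z-\int_z^1\pi(s,\Gamma)\,ds.$$

Now $\pi(z,\Gamma)$ equals $\Gamma z$ for $z\le t$, and $\Gamma(1+t)-e^{-z}$ for $z\ge t$. So $h(1)=0$, $h'=0$ on $[t,1]$, and $h'(z)=\Gamma(z-t)\le0$ on $[0,t]$. Thus $h\ge0$, and $G\ge\rho-c$.

It remains to show $\rho\ge c$ in this case, and we may assume $c>0$. Choose $\bar g\le\Gamma$ with $\pi(1,\bar g)=c$. Then $r(g)=g$ for $g\le\bar g$, so monotonicity gives $r(g)\ge\min\{g,\bar g\}$ throughout. Hence $\rho\ge\pi(1,\bar g)=c$. □

**Theorem 3.** *Let $S$ and $P$ be the winners and total payment of uncapped $\mathrm{Ascend}(\lambda)$ under truthful bids. For every instance and every $O\subseteq Q$,*

$$(1+8\delta)\,\lambda\,\mathbb Ef(S)-\mathbb EP\ \ge\ (1-\delta)\,\beta\lambda f(O)-c(O).$$

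*Proof.* Write $\hat m_j=\max\{m_j,m_0\}$. If $i$ joins in stage $j$, put

$$Y_i=\hat m_jd_i-p_i+3\delta\lambda d_i.$$

If she never joins, put $Y_i=0$. The main step is to prove

$$\mathbb EY_i\ \ge\ \max\Big\{0,\ \delta\sum_{j=0}^{L-1}m_j\,\mathbb Ef(i\mid S_j)-c_i\Big\}.\tag{2}$$

*(Setup).* Fix $i$, and condition on all coins except $z=z_i$. This determines the sets $S_j^\circ$ of her ghost run. Put

$$c=c_i,\qquad g_j=m_jf(i\mid S^\circ_j),\qquad\Gamma=\max_jg_j,\qquad a=e^\delta\max_{j\le0}g_j.$$

Submodularity gives $g_{j+1}\le e^\delta g_j$. Hence $\Gamma\le ea$, and $g_j\le\min\{\Gamma,ae^{j\delta}\}$ for $j\ge0$.

In a round of stage $j$ of the ghost run, call $g=m_jf(i\mid S)$ her *level*. Always $g\ge g_j$.

If $j>-J$, then also $g\le e^\delta g_{j-1}$, and in particular $g\le a$ when $j\le0$. So in every stage but the first, her price equals $\pi(z,g,a)$ and is at most $e^\delta\pi(z,\Gamma,a)$. In the first stage her price is $zg\ge\pi(z,g,a)$.

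She is invited in the last round of every stage. Therefore

$$\text{if }\pi(z,g_j,a)\ge c,\text{ then she has joined by the end of stage }j.\tag{3}$$

*(Payment).* Suppose she joins in stage $j$ with recorded marginal $d$. For $j'<j$, (3) gives $\pi(z,g_{j'},a)<c\le\pi(z,m_jd,a)$, so $g_{j'}<m_jd$. For $j'\ge j$ we have $g_{j'}\le m_{j'}d$. Consequently

$$\Gamma\le\lambda d,\qquad e^{-\delta}a\le\hat m_jd.\tag{4}$$

Her earlier invitations had prices below $c$, so they do not determine $p_i$. Any other first-stage invitation has price at most $m_{-J}d\le\delta\lambda d$. Since $\pi(z,\Gamma,a)\le\Gamma\le\lambda d$, we get

$$p_i\le\pi(z,\Gamma,a)+2\delta\lambda d.\tag{5}$$

If $a=0$, then every $g_j$ is zero and (5) gives $Y_i\ge0$, so the conditional form of (2) holds. Assume $a>0$.

*(Gain).* Suppose first that $\pi(z,\Gamma,a)<c$. If she joins, then $c\le m_jd$, so (5) gives $Y_i\ge0$.

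Suppose next that $\pi(z,\Gamma,a)\ge c$. By (3) she joins, say in stage $j$. We claim that $\pi(z,\hat m_jd,a)\ge c$. This is clear if $j>-J$ or if $m_0d\ge\Gamma$. In the remaining case $m_0d<ea$, so

$$\pi(z,m_0d,a)\ge zm_0d/e\ge zm_{-J}d\ge c.$$

Also, (4) gives $\min\{a,\Gamma\}\le e^{-\delta}a+\delta\Gamma\le\hat m_jd+\delta\lambda d$. Together these show $g^*(z)\le\hat m_jd+\delta\lambda d$. With (5), we obtain $Y_i\ge g^*(z)-\pi(z,\Gamma,a)$.

The two cases give $\mathbb E_zY_i\ge G$.

*(Missed value).* The quantity $m_jf(i\mid S_j)$ is $0$ if she has joined by the end of stage $j$, and $g_j$ otherwise. By (3) and the monotonicity of $r$,

$$\delta\sum_{j=0}^{L-1}m_j\,\mathbb E_zf(i\mid S_j)\le\delta\sum_{j=0}^{L-1}r(g_j)\le\rho.$$

Lemma 4 now gives (2) conditionally, and averaging over the other coins gives (2).

*(Summation).* Let $\Delta_j$ be the increase of $f$ in stage $j$, and let $D$ be the sum of all recorded marginals. Summation by parts gives

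$$\lambda f(S)=\sum_{j=-J}^L\hat m_j\Delta_j+\sum_{j=0}^{L-1}(m_{j+1}-m_j)f(S_j).$$

Apply Lemma 2 to each stage, and use $m_{j+1}-m_j\ge\delta m_j$. This yields

$$\lambda\,\mathbb Ef(S)-\mathbb EP\ \ge\ \delta\sum_{j=0}^{L-1}m_j\,\mathbb Ef(S_j)+\sum_i\mathbb EY_i-5\delta\lambda\,\mathbb ED.$$

In (2), use the second term of the maximum for $i\in O$ and the first for $i\notin O$. Since $f(S_j)+\sum_{i\in O}f(i\mid S_j)\ge f(O)$, the right side is at least

$$\Big(\delta\sum_{j=0}^{L-1}m_j\Big)f(O)-c(O)-5\delta\lambda\,\mathbb ED.$$

Finally, $\delta\sum_{j=0}^{L-1}m_j=\beta\lambda\,\delta/(e^\delta-1)\ge(1-\delta)\beta\lambda$, and $\mathbb ED\le\frac32\mathbb Ef(S)$ by Lemma 2. □

### 3.5 Choosing the Rate Truthfully

A small sample of bidders does not reveal the right $\lambda$, because competition within a sample is weaker than in the whole market. Instead, we choose the rate for each participant by simulating the market without her. We need almost all of these choices to agree.

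Let $\mathcal M_1,\dots,\mathcal M_N$ be mechanisms that can be run on any subset $X$ of a set $U$ of participants. Each first *discards* every participant independently with probability $\varepsilon$, and then depends only on those who remain. Suppose that values always lie in $[0,1]$ and total payments in $[0,H]$. Let $\varphi(X)\in[0,1]^{2N}$ list the $N$ expected values, and the $N$ expected payments divided by $H$.

Given $\omega,\xi\in(0,1)$, put $\sigma=\omega^2/(12N)$ and $K=2N/(\varepsilon\sigma^2)$. Distances below are in the maximum norm.

> **Algorithm 3** (Labels)
> 1. Estimate $\varphi(X)$ for each $X\subseteq U$ that omits one or two participants, using $O(\sigma^{-2}\log(nN/\xi))$ independent runs of each mechanism.
> 2. Cut $\mathbb R^{2N}$ into cubes of side $\omega$, with a uniformly random shift. Let $C(X)$ be the cube containing the estimate for $X$.
> 3. Give $i$ the *label* $C(U-i)$ if at most $K$ participants $j\neq i$ have $C(U-i-j)\ne C(U-i)$. Otherwise leave her unlabeled.

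Call the estimates *accurate* if each is within $\sigma$ of its target. By Hoeffding's inequality, this has probability at least $1-\xi$.

**Lemma 5.** *Algorithm 3 has the following properties.*

1. *Whether $i$ is labeled, and with which cube, does not depend on $b_i$.*
2. *All but at most $2K$ of the labeled participants always share one label.*
3. *If the estimates are accurate, any label held by more than $K$ participants has its center within $\omega$ of $\varphi(U)$.*
4. *With probability at least $1-\omega-\xi$, all but at most $K$ participants are labeled with the cube containing $\varphi(U)$.*

*Proof.* Part 1 holds because every set used for the label of $i$ omits $i$.

For part 2, suppose $s$ participants are labeled and the most common label occurs $s_1$ times. At least $s(s-s_1)/2$ pairs $\{i,j\}$ have different labels. For each such pair, $C(U-i-j)$ differs from one of the two labels. Step 3 allows at most $Ks$ such disagreements in total, so $s-s_1\le2K$.

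For the other parts, call $i$ *pivotal in $X$* if $\varphi(X)$ and $\varphi(X-i)$ are more than $\sigma$ apart. Fix a coordinate $u$. Let $\psi\in[0,1]$ be the corresponding value or scaled payment in a run on $X$, and let $I_i$ indicate that $i$ is not discarded. Then

$$\mathrm{Cov}(\psi,I_i)=\varepsilon\,(\varphi_u(X)-\varphi_u(X-i)).$$

The $I_i$ are independent with variance $\varepsilon(1-\varepsilon)$. Bessel's inequality therefore gives $\sum_i(\varphi_u(X)-\varphi_u(X-i))^2\le1/\varepsilon$. So at most $K$ participants are pivotal in any $X$.

A label held by more than $K$ participants is thus held by one who is not pivotal in $U$. With accurate estimates, its center is within $\omega/2+2\sigma\le\omega$ of $\varphi(U)$. This proves part 3.

With probability at least $1-2N\cdot6\sigma/\omega=1-\omega$, the point $\varphi(U)$ is more than $3\sigma$ from every face of its cube. Suppose this holds and the estimates are accurate. If $i$ is not pivotal in $U$, then $C(U-i)$ is that cube. So is $C(U-i-j)$ for every $j$ not pivotal in $U-i$. This proves part 4. □

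### 3.6 The Complete Mechanisms

It suffices to prove Theorem 1 with losses $O(\varepsilon)$, where $1/\varepsilon\ge100$ is an integer. Normalize $B=1$ and set

$$\eta=\delta=\frac{\varepsilon^2}{20},\qquad N=\frac1\eta,\qquad H=\frac3{\eta^2},\qquad\omega=\frac\eta H,\qquad\xi=\frac{\eta\omega}{Nn^2}.$$

With $K$ as in Section 3.5, let $\theta=\eta^2/(3K+1)$.

> **Algorithm 4** (Versions (a) and (c))
> 1. Put each participant in a pilot set $T$ independently with probability $\varepsilon$. Members of $T$ never win. From their bids, compute the estimate $W$ described below. If $W=0$, hire nobody.
> 2. Replace $f$ by $\min\{1,\varepsilon f/(20W)\}$, which is again monotone and submodular. Let $U=\{i\notin T:f(\{i\})\le\theta\}$. From now on, round bids up and payments down to multiples of $\eta/n$.
> 3. Let $\lambda_k=1/(k\eta)$ for $1\le k\le N$. After discarding, $\mathcal M_k$ runs $\mathrm{Ascend}(\lambda_k)$ with cap $2/\eta$ in version (a). It runs $\mathrm{Flat}(\lambda_k)$ with cap $(1-\varepsilon)/\lambda_k$ in version (c).
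> 4. Run Algorithm 3. The center of a label gives estimated values $\hat F_k$ and payments $\hat P_k$. For each label, use a fixed rule to choose $\mu\ge0$ with $\sum_k\mu_k\le1$ that maximizes $\sum_k\mu_k\hat F_k$. In version (a), also require $\sum_k\mu_k\hat P_k\le1-2\varepsilon$.
> 5. Using one shared uniform number, let each label select index $k$ with probability $\mu_k$, and no index otherwise. Run each $\mathcal M_k$ once on $U$ with fresh coins. A participant whose label selected $k$ receives her allocation and payment from that run. Everybody else loses.

**The pilot estimate.** Let $\mathrm{OPT}_T$ be the optimum within $T$. Keep the members of $T$ who bid at most 1, and let $v_0$ be their largest singleton value. If there are none, or $v_0=0$, put $W=0$.

Otherwise, for each $v\in\{v_0,2v_0,4v_0,\dots\}$ with $v\le nv_0$, run $\mathrm{Flat}(2/v)$ on these members with value $\min\{f,v\}$ and cap $v/2$. Delete the last winner, which leaves a set of cost at most 1. Repeat each run $\lceil\log_2(1/\varepsilon)\rceil$ times. Let $W$ be the largest of $v_0$ and the values found, so that $W\le\mathrm{OPT}_T$.

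One guess $v$ lies in $(\mathrm{OPT}_T/2,\mathrm{OPT}_T]$. By Lemma 3 and Markov's inequality, each run for this guess has value at least $0.4v$ before the deletion, with probability at least $1/2$. So with probability at least $1-\varepsilon$,

$$W\ge\max\{v_0,\ 0.4v-v_0\}\ge\mathrm{OPT}_T/10.$$

*Proof of Theorem 1, versions (a) and (c).*

*(Truthfulness).* Fix the coins. A participant outside $T$ cannot affect $W$, $U$, or her label. She therefore faces one fixed staged auction or none, and Lemma 1 applies. Rounding does no harm: she wins exactly when her original bid is at most $p_i$ rounded down, and that is her payment.

*(Budget).* No single payment exceeds $\theta/\eta$. So any $3K+1$ payments sum to at most $\eta$.

In version (c), each $\mathcal M_k$ pays at most $1-\varepsilon$ plus one payment. By Lemma 5(2), the total is at most $1-\varepsilon+\eta\le1$.

In version (a), each $\mathcal M_k$ pays at most $(2/\eta+1)/\eta\le H$. Suppose the estimates are accurate. If no label has more than $K$ holders, at most $3K$ participants are labeled. Otherwise Lemma 5(3) applies to the most common label, so each of its $\hat P_k$ is within $\omega H=\eta$ of the true expected payment. In both cases

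$$\mathbb E[\text{payment}\mid\text{Steps 1–4}]\le1-2\varepsilon+2\eta\le1-\varepsilon.\tag{6}$$

Inaccurate estimates add at most $\xi NH\le\varepsilon$ to the expectation.

*(A good pilot).* Let the instance be $\theta$-large, and let $O$ be an optimal set. Order $O$, and give each member a weight equal to her marginal value given her predecessors. The weights sum to $\mathrm{OPT}$, and each is at most $\theta\cdot\mathrm{OPT}$. Every subset of $O$ has value at least its weight.

By Chebyshev's inequality, the weight of $O\cap T$ lies in $[\frac\varepsilon2\mathrm{OPT},\frac{3\varepsilon}2\mathrm{OPT}]$ with probability at least $1-4\theta/\varepsilon\ge1-\varepsilon$. With probability at least $1-2\varepsilon$, this holds together with $\varepsilon\,\mathrm{OPT}/20\le W\le\mathrm{OPT}$. Condition on such a pilot.

After Step 2, $V=f(O)$ lies in $[\varepsilon/20,1]$, and the truncation does not affect subsets of $O$. In particular $\eta\le\varepsilon V$ and $O\setminus T\subseteq U$. Let $O'$ be the part of $O\setminus T$ that a run does not discard. Its rounded cost is at most $1+\eta$. Also $f(O')\le V$ and $\mathbb Ef(O')\ge(1-3\varepsilon)V$.

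Write $F_k$ and $P_k$ for the expected value and payment of $\mathcal M_k$ on $U$.

*(A good rate for (c)).* Take $k$ with $V/2\le k\eta\le V/2+\eta$. Lemma 3, applied to $O'$, gives

$$F_k\ge\min\{(1-\varepsilon)k\eta,\ V-(1+\eta)k\eta\}-3\varepsilon V-3\eta\ge\big(\tfrac12-O(\varepsilon)\big)V.$$

*(A good mixture for (a)).* Since $\mathbb ED\le\frac32$, the cap is reached with probability at most $\eta$. It therefore costs at most $\eta$ in value, and it raises no payment. Apply Theorem 3 to $O'$ with the rounded costs, and divide by $\lambda_k\ge1$. This gives

$$F_k\ge V^*+k\eta\,(P_k-1),\qquad\text{where } V^*=(\beta-14\varepsilon)V\in(0,1].$$

We claim that some mixture has expected payment at most 1 and value at least $V^*-\eta$.

- If $P_1\le1$, use $\mathcal M_1$.
- If $P_N>1$, then $F_N\ge V^*+P_N-1\ge V^*P_N$. Use $\mathcal M_N$ with probability $1/P_N$.
- Otherwise $P_k>1\ge P_{k+1}$ for some $k$. Choose $\mu_k+\mu_{k+1}=1$ so that the expected payment is 1. Then $x=\mu_k(P_k-1)=\mu_{k+1}(1-P_{k+1})$ is at most 1, and the value is at least $V^*+k\eta x-(k+1)\eta x\ge V^*-\eta$.

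Scaled by $1-3\varepsilon$, this mixture is feasible in Step 4 for the cube containing $\varphi(U)$.

*(Value).* In either version, the vector $\mu$ chosen for that cube has true value at least that of the candidate above, minus $2\omega$. By Lemma 5(4), with probability at least $1-2\eta$, all but $K$ participants carry this label. They then receive their outcomes from the same run. The remaining participants are worth at most $K\theta\le\eta$ together. Every loss is $O(\varepsilon V)$, which proves both ratios. □

*Proof of Theorem 1, version (b).* Perform Steps 1–4 of version (a) once. Then perform $M=\lceil(NH/\varepsilon)^2\ln(1/\xi)\rceil$ independent executions of Step 5. With the coins fixed, let $\bar P(b)$ be their average total payment on the rounded bid profile $b$. By (6) and Hoeffding's inequality, $\Pr[\bar P(b)>1]\le2\xi$ for every pilot outcome and every fixed $b$.

Call $i\in U$ *cleared* if $b_i\le1$ and $\bar P(b_i',b_{-i})\le1$ for every rounded bid $b_i'\le b_i$. Remove the uncleared winners from every execution.

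The bids at which $i$ is cleared form an initial segment. So in each execution she still wins exactly up to a threshold, which is no larger than before. Assign her this threshold in each execution that she wins, and zero in the others. Pay her the average of these $M$ amounts. Hire the winners of one execution, chosen uniformly at random.

Averaged over this last choice, her utility is the mean of her utilities under $M$ take-it-or-leave-it prices. The mechanism is therefore truthful in expectation.

If anybody is cleared, then $\bar P(b)\le1$, and the total payment is at most $\bar P(b)$. If nobody is cleared, nothing is paid. So the budget always holds.

Finally, bids above 1 never win, and the tests involve at most $n(n/\eta+1)$ profiles. With probability at least $1-4\xi n^2/\eta\ge1-\eta$, no winner is removed. After Step 2, the expected value is thus within $\eta$ of that of version (a). □

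### 3.7 Parallel Implementation

It remains to count rounds. Each iteration of Algorithm 1 needs one round of $O(n)$ queries. So $\mathrm{Ascend}$ takes $O((J+L)R)=O(\delta^{-2}\log(1/\delta)\log(n/\delta))$ rounds, and $\mathrm{Flat}$ takes fewer.

Ghost runs need nothing from the real run, so payments add no rounds. All pilot runs proceed together. So do all the simulations of Algorithm 3, all executions of Step 5, and all the profiles tested in version (b). There are $\mathrm{poly}(n,1/\varepsilon)$ runs in total. This completes the proof of Theorem 1.

For fixed $\varepsilon$, the work between queries consists of price evaluations, prefix sums, maxima, comparisons and linear programs of constant size. A query to (1) is a sum of products. For the objective of [1], the mechanisms therefore run in polylogarithmic parallel time on polynomially many processors, in the real-arithmetic model.

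**Corollary 1.** *For monotone submodular values in arbitrary markets, there is a universally truthful, budget-feasible mechanism with a constant ratio, $O(\log n)$ rounds and polynomially many queries.*

*Proof.* With probability $1/2$, run version (c) of Theorem 1 with $\varepsilon=1/4$. Otherwise, hire the participant of largest singleton value among those bidding at most $B$, breaking ties by index, and pay her $B$. The first branch has ratio $1/4$ on $\theta$-large instances. The second has ratio at least $\theta$ on all other instances. □

## 4 PERFORMANCE EVALUATION

Our evaluation is analytical. The polynomials in $1/\varepsilon$ have high degree, the constant in Corollary 1 is very small, and we make no claim about practical running times.

### 4.1 Limits on the Ratio and the Number of Rounds

The following bound is due to Anari, Goel and Nikzad [4]. We include a short proof to confirm that it covers versions (a) and (b).

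**Theorem 4.** *For any $\theta>0$, no mechanism that is truthful in expectation and budget-feasible in expectation has a ratio above $1-1/e$ on all $\theta$-large instances, even for $f(S)=|S|$.*

*Proof.* Draw the costs independently with $\Pr[c_i\le x]=1/(e(1-x))$ for $0\le x\le\beta$. Their mean is $1-2/e$. Let $B=(1-2/e)n+n^{2/3}$. With probability $1-o(1)$ we have $\mathrm{OPT}=n$, and the instance is then $\frac1n$-large.

Fix the other bids. By Myerson's characterization [8], participant $i$ is hired with the same probability as under some random take-it-or-leave-it price in $[0,\beta]$, and is paid at least as much in expectation. A price $p$ yields expected value minus payment $(1-p)\Pr[c_i\le p]=1/e$. Hence $\mathbb E|S|\le n/e+B=(\beta+o(1))n$. □

Balkanski and Singer [2] prove that a constant ratio for monotone submodular maximization under a cardinality constraint needs $\Omega(\log n/\log\log n)$ rounds of polynomially many queries. With unit costs, the winners in Corollary 1 satisfy such a constraint. Its number of rounds is therefore optimal up to a factor $O(\log\log n)$.

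### 4.2 Comparison with Existing Work

TABLE 1: Large-market guarantees for monotone submodular values.

| Mechanism | Ratio | Computation | Holds only in expectation |
|---|---|---|---|
| TVM [1], as stated there | 0.21 | sequential | — |
| Anari *et al.* [4] | 1/3 | sequential | — |
| Jalaly and Tardos [9] | 0.387 | sequential | — |
| Anari *et al.* [4] | 1/2 | exponential time | — |
| Theorem 1(c) | $1/2-\varepsilon$ | $O(\log n)$ rounds | value |
| Theorem 1(a) | $1-1/e-\varepsilon$ | $O(\log n)$ rounds | value, budget |
| Theorem 1(b) | $1-1/e-\varepsilon$ | $O(\log n)$ rounds | value, incentives |

## 5 RELATED WORK

Singer [10] introduced budget-feasible mechanisms, and Chen, Gravin and Lu [11] improved his guarantee for submodular values. In arbitrary markets, Han and Lu [12] obtain the ratio $1/3.796$ by pricing sellers one at a time. In large markets, Anari *et al.* [4] settled the additive case, and our price function extends their allocation rule. Jalaly and Tardos [9] use estimates computed without a bidder to preserve monotonicity. Budgets that hold in expectation are studied in [13] and [14]. Estimating the optimum from a sacrificed sample follows Bei *et al.* [15].

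The rising multipliers $m_j$ come from the distorted greedy method of Feldman [16] and Harshaw *et al.* [17]. Deng *et al.* [18] turn that method into sequential truthful auctions that approximate value minus *cost*. Theorem 3 bounds value minus *payment*, which is what a budget requires.

The study of rounds for submodular maximization began with [2]. Near-optimal parallel algorithms followed for cardinality constraints [3] and packing constraints [19]. These works do not consider incentives. Dhulipala *et al.* [7] use slowly increasing sampling probabilities for unweighted set cover. Lemma 2 analyzes this idea for arbitrary submodular values and prices, and Lemma 1 exploits its independence from the bids.

Algorithm 3 builds on the consensus estimates of Goldberg and Hartline [20] and the cross-checking of Ha and Hartline [21]. Our statistic may be very sensitive to a few bidders, so our check tolerates $K$ disagreements. The principle that independent noise limits the number of pivotal players is due to Al-Najjar and Smorodinsky [22].

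## 6 CONCLUSIONS

Truthful recruitment under a budget can be done in logarithmically many rounds for every monotone submodular value, although the greedy rule of IncentMe is P-hard. In large markets, this speedup costs nothing in the ratio, provided that either the budget or the incentive constraints may hold in expectation.

Two questions remain. The first is whether $1-1/e-\varepsilon$ is attainable in polylogarithmically many rounds with universal truthfulness and a sure budget together, where we prove $1/2-\varepsilon$. The second is whether the total number of queries can be made nearly linear.
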